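# The Standard Error of Significance in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significance is a quality function for partitions of a network, introduced by Traag, Krings and Van Dooren. To use it as a test, one needs to know how its maximum behaves in a random graph. They conjectured that the mean grows as $n\log n$, and left the standard error open. For Erdős–Rényi graphs of density $p\le 1/2$ and expected degree bounded away from zero, we show that the standard error is $O(\sqrt n\log^{3/2}n)$. Our main result is that the exponent $1/2$ cannot be improved. For fixed $p$, and for all but an arbitrarily small fraction of sizes $n$, the maximum is spread over a range of at least $\sqrt n/(\log n)^{O(1)}$. For fixed average degree the standard error is $\Theta(\sqrt n\log n)$, with no exceptional sizes. For fixed $p$ we also prove that the mean is $n\log n-n\log\log n-c(p)n+o(n)$, with an explicit coefficient $c(p)$ that has a transition at $p=e^{-2}$.

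## I. Introduction

A method that searches for communities will usually return some, even in a random graph [2]. The quality of a partition must therefore be compared with the best quality that arises by chance. Such a comparison requires both the typical value of this optimum and the size of its fluctuations.

Let $G$ have $n$ nodes, $m$ edges and density $\hat p=m/M$, where $M=\binom n2$. A set of nodes $C$ contains $M_C=\binom{|C|}2$ pairs, of which $m_C$ are edges. Traag, Krings and Van Dooren [1] define the significance of a partition $\sigma$ as

$$\mathcal S(\sigma)=\sum_{C\in\sigma}M_C\,D\!\left(\frac{m_C}{M_C}\,\Big\|\,\hat p\right),\qquad D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.\tag{1}$$

Logarithms are natural and singletons contribute zero. We write $\mathcal S_n$ for the maximum of (1) over all partitions of the Erdős–Rényi graph $\mathcal G(n,p)$. Significance is unchanged when a graph is complemented, so we take $p\le1/2$.

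On the basis of simulations, it was conjectured in [1] that $\mathbb E\,\mathcal S_n\sim n\log n$. The authors identified a proof of this, and an estimate of the standard error $\operatorname{sd}(\mathcal S_n)$, as missing steps towards a hypothesis test. We know of no published solution to either problem. For related quality functions, McDiarmid and Skerman [3] found the order of the maximum modularity of a random graph, and Traag, Aldecoa and Delvenne [4] used a matching to bound the maximum surprise from below.

The closest work in method concerns the chromatic number at fixed density. Heckel [5] determined the average size of a colour class in an optimal colouring up to $o(1)$. She then combined this estimate with the planting of independent sets to prove non-concentration [6]. Heckel and Riordan [7] improved the resulting lower bound on the width of the distribution to $n^{1/2-o(1)}$, for infinitely many $n$.

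We borrow their idea of comparing random graphs of different sizes by planting, and add two ingredients. First, we also use the comparison in the opposite direction, deducing the mean from an upper bound on the fluctuations. This avoids a second moment calculation over partitions. Second, we apply it to averaged quantiles, which gives anti-concentration for almost all $n$. The question we address is how sharply the random baseline for significance is defined.

## II. Results

We first state the bounds on the standard error and the mean. We then derive the two results for fixed density from a single inequality. The remaining proofs are in Section IV. Throughout, $L=\log n$, $\lambda=\log\log n$ and $\ell=\log(1/p)$. Implicit constants may depend on any parameter declared fixed.

### A. An upper bound on the standard error

**Theorem 1.** *Fix $d>0$. Uniformly for $d/n\le p\le1/2$,*

$$\operatorname{sd}(\mathcal S_n)=O\Big(\log n\,\sqrt{\min\{n^2p,\ n\log n\}}\Big).$$

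*In particular, $\operatorname{sd}(\mathcal S_n)=O(\sqrt n\log^{3/2}n)$.*

### B. Expected significance

**Theorem 2.** *Fix $0<p\le1/2$, and let $\kappa=\max\{1,2/\ell\}$. Then*

$$\mathbb E\,\mathcal S_n=n\log n-n\log\log n-c(p)\,n+O\!\left(\frac{n\log\log n}{\log n}\right),\qquad c(p)=\frac1\kappa+\log\kappa .$$

The conjecture of [1] therefore holds at fixed density. However, the baseline $n\log n$ exceeds the mean by about $n\log\log n$, which is at least $n^{1/2-o(1)}$ standard errors.

For $p\le e^{-2}$ we have $c(p)=1$, independently of the density. Above this point $c(p)$ increases, reaching about $1.406$ at $p=1/2$. For $p\ge e^{-2}$, the lower bound with error $o(n)$ can also be obtained by applying Heckel's colouring theorem [5] to the complement of the graph. Our proof does not use that theorem.

### C. Lower bounds on the standard error

Since the mean is so insensitive to the density, one might hope that $\mathcal S_n$ is far more concentrated than Theorem 1 says. Our main result rules this out.

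**Theorem 3.** *Fix $0<p\le1/2$ and $\varepsilon>0$. There is a constant $A$ such that, for every sufficiently large $N$, all but at most $\varepsilon N$ of the integers $n\in(N,2N]$ satisfy*

$$\sup_{z\in\mathbb R}\ \Pr\left(|\mathcal S_n-z|\le\frac{\sqrt n}{(\log n)^A}\right)\le\varepsilon .$$

For these $n$ the variance is at least $(1-\varepsilon)n/L^{2A}$. Together with Theorem 1, this shows that at fixed density

$$\operatorname{sd}(\mathcal S_n)=n^{1/2+o(1)}$$

along a set of integers of natural density one. For sparse graphs, Theorem 1 is sharp up to a constant.

**Theorem 4.** *Fix $d>0$ and let $p=d/n$. Then $\operatorname{sd}(\mathcal S_n)=\Theta(\sqrt n\log n)$.*

### D. Planting a community

To compare graphs of different sizes, we replace $\hat p$ by $p$. Define the *value* of a set, and the corresponding optimum, by

$$s(C)=M_C\,D(m_C/M_C\,\|\,p),\qquad Y_n=\max_\sigma\sum_{C\in\sigma}s(C).$$

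For the rest of this section $p$ is fixed. Put

$$r=\kappa e^{1/\kappa-1}L,\qquad y=y(n)=\log(n/r),\qquad F(n)=n\,(y(n)-1).$$

Then $F(n)=nL-n\lambda-c(p)n$ is the main term in Theorem 2. Sections IV B–D establish the following three estimates:

$$|\mathcal S_n-Y_n|=O(n^{0.45}L)\quad\text{with probability }1-O(n^{-9}),\text{ and in root mean square},\tag{2}$$

$$\operatorname{sd}(Y_n)=O(\sqrt n\,L^{3/2}),\tag{3}$$

$$\mathbb E\,Y_n\le F(n)+O(n\lambda/L).\tag{4}$$

One can think of $y$ as the price of a node. For $k\approx\kappa L$, a random graph contains roughly $ne^{-x}$ sets of size $k$ whose value exceeds their price $ky$ by $x$. One additional set of this kind is hidden in the fluctuations of that number. The next theorem, proved in Section IV E, gives the consequence we need.

**Theorem 5.** *Fix $0<p\le1/2$. There is a constant $b>0$ such that the following holds for all large $n$. If $k$ is an integer with $\kappa L+1\le k\le\kappa L+\kappa+2$, and $|x|\le\sqrt L$, then for every $z$*

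$$\Pr(Y_n\le z+ky+x)\le\Pr(Y_{n-k}\le z)+\tau(x),\qquad \tau(x)=\frac{e^{x/2}L^b}{\sqrt n}.$$

Let $Q_n(u)=\min\{z:\Pr(Y_n\le z)\ge u\}$ be the quantile function of $Y_n$. Fix $u_0,h>0$ with $u_0+2h<1$, and define

$$R_n=\frac1h\int_{u_0}^{u_0+h}Q_n(u)\,du-F(n),\qquad W_n=Q_n(u_0+2h)-Q_n(u_0).$$

Thus $R_n$ measures the location of $Y_n$ and $W_n$ its spread. By (3) and Chebyshev's inequality,

$$W_n=O(\sqrt nL^{3/2}),\qquad R_n=\mathbb E\,Y_n-F(n)+O(\sqrt nL^{3/2}).\tag{5}$$

Write $\tau=\tau(x)$, which is at most $h$ for large $n$. Taking $z=Q_n(u+\tau)-ky-x$ in Theorem 5 gives

$$Q_n(u+\tau)\ge Q_{n-k}(u)+ky+x\qquad(u_0\le u\le u_0+h).$$

We average this over $u$. Since $Q_n$ is nondecreasing,

$$\int_{u_0}^{u_0+h}\big[Q_n(u+\tau)-Q_n(u)\big]du=\int_{u_0}^{u_0+\tau}\big[Q_n(u+h)-Q_n(u)\big]du\le\tau W_n .$$

Also $F'(n)=y(n)-1/L$, so that $F(n)-F(n-k)=ky+O(1)$. We obtain

$$R_n-R_{n-k}\ \ge\ x-\frac{\tau(x)W_n}{h}-O(1).\tag{6}$$

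A negative choice of $x$ in (6) gives the mean, and a positive choice gives the spread.

*Proof of Theorem 2.* Take $x=-(2b+3)\lambda$. By (5) we have $\tau(x)W_n=O(1)$. Hence, for some constant $B_0$ and every $k$ allowed in Theorem 5,

$$R_n-R_{n-k}\ge-B_0\lambda .\tag{7}$$

Starting from $n$, repeatedly replace the current size $n'$ by $n'-\lceil\kappa\log n'\rceil-1$, until it is below $\sqrt n$. There are $O(n/L)$ steps, and (7) applies to each. At the final size, $R_{n'}\ge-F(n')\ge-\sqrt nL$. Summing gives $R_n\ge-O(n\lambda/L)$. The opposite inequality follows from (4) and (5), so

$$|R_n|=O(n\lambda/L).\tag{8}$$

The theorem now follows from (5) and (2). ∎

*Proof of Theorem 3.* Choose an integer $g\ge\max\{4,4/\varepsilon\}$ and put $h=1/g$. Consider each $u_0\in\{h,2h,\dots,(g-3)h\}$ in turn.

The single value $k=\lceil\kappa\log 2N\rceil+1$ is allowed for every $n\in(N,2N]$. The sum of $R_n-R_{n-k}$ over this range telescopes to $2k$ terms, so (8) gives

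$$\sum_{N<n\le2N}\big(R_n-R_{n-k}+B_0\lambda\big)=O(N\log\log N).$$

By (7) every summand is nonnegative. Markov's inequality therefore gives a constant $B$ such that $R_n-R_{n-k}\le B\lambda$ for all but $h\varepsilon N$ values of $n$. Take the same $B$ for all $u_0$. In total at most $\varepsilon N$ values of $n$ are exceptional.

For any other $n$, apply (6) with $x=(B+1)\lambda$. This gives $\tau(x)W_n/h\ge\lambda-O(1)\ge1$. So, for every $u_0$,

$$W_n\ge w:=h\sqrt n\,L^{-b-(B+1)/2}.$$

If an interval $I$ satisfies $\Pr(Y_n\in I)>3h$, then $\{u\in(0,1):Q_n(u)\in I\}$ is an interval of length greater than $3h$. It contains three consecutive multiples of $h$, so $I$ has length at least $w$. Hence every shorter interval has probability at most $3h\le3\varepsilon/4$.

The error in (2) is $o(w)$, so the theorem holds with $A=b+(B+1)/2+1$. ∎

## III. Discussion

We have shown that the maximum significance of a random graph fluctuates on the scale $\sqrt n$, up to logarithmic factors. This holds for all large sizes at fixed average degree, and for all but a small fraction of sizes at fixed density. The relative error tends to zero, in agreement with the simulations reported in [1]. On the other hand, at those sizes, no refinement of the analysis can locate the maximum with high probability to within $n^{1/2-\delta}$, for any fixed $\delta>0$.

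Several questions remain. Theorem 3 does not identify the exceptional sizes, if there are any, or the correct power of $\log n$. For densities between the two regimes we have proved only the upper bound. We have not obtained a limit distribution, and the error term in Theorem 2 is still larger than the standard error. Finally, our results concern the exact maximum. A test based on a heuristic optimizer should be calibrated on the output of that optimizer.

## IV. Methods

In Sections IV A–C we assume only $d/n\le p\le1/2$, unless stated otherwise. We write $\ell'=\log\frac1{1-p}\le\ell$.

### A. Single communities

A set of size $k$ with $j$ edges has value

$$s_k(j)=-K\,H(j/K)+j\ell+(K-j)\ell',\qquad K=\tbinom k2,$$

where $H$ is the binary entropy. This function is convex in $j$ and is at most $K\ell$. The increments of $KH(j/K)$ are at most $KH(1/K)\le1+\log K$ in absolute value. Hence

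$$|s_k(j+1)-s_k(j)|\le\ell+1+2\log k\le\Lambda:=\ell+1+2L=O(L).\tag{9}$$

The Chernoff bound gives $\Pr(m_C=j)\le e^{-s_k(j)}$ and $\Pr(s(C)\ge z)\le2e^{-z}$. By a union bound, with probability at least $1-2n^{-9}$ every nonempty set satisfies

$$s(C)\le\log\frac{n^{|C|}}{|C|!}+10L.\tag{10}$$

On this event $Y_n\le11nL$. Both $Y_n$ and $\mathcal S_n$ are always $O(n^2L)$, so events of probability $O(n^{-9})$ contribute $o(1)$ to their first two moments. In particular, $\mathbb E\,Y_n=O(nL)$.

### B. Replacing the density

**Lemma 6.** *With probability $1-O(n^{-9})$, and in root mean square,*

$$|\mathcal S_n-Y_n|=O\Big(\sqrt{L\min\{n^2p,nL\}}\Big).$$

*If $p$ is fixed, then (2) holds.*

*Proof.* We may assume (10). By the Chernoff bound, we may also assume that $\xi=|\hat p-p|/p$ is at most $\sqrt{30L/(pM)}=o(1)$.

Let $\hat s(C)$ be the contribution of $C$ to (1), and put $\delta_C=m_C-pM_C$. Then

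$$\hat s(C)-s(C)=M_CD(p\|\hat p)+\delta_C\log\frac{p(1-\hat p)}{\hat p(1-p)}=O\big(pM_C\xi^2+\xi|\delta_C|\big).\tag{11}$$

Over any partition, the terms $pM_C\xi^2$ sum to $O(L)$.

The inequality $D(q\|p)\ge(q-p)^2/(2\max\{p,q\})$ implies $|\delta_C|\le\sqrt{2pM_Cs(C)}+2s(C)$. Writing $M_\sigma=\sum_{C\in\sigma}M_C$ and using Cauchy–Schwarz, we get

$$\sum_{C\in\sigma}|\delta_C|=O\big(\sqrt{pM_\sigma nL}+nL\big).\tag{12}$$

This sum is also at most $m+pM=O(pM)$. Using the latter bound when $pM\le nL$, and (12) otherwise, proves the first claim.

Now fix $p$. We show that a maximizer of either objective has no community larger than $n^{0.9}$. Here $\xi=O(\sqrt L/n)$, so (11) gives $\hat s(C)-s(C)=O(|C|\sqrt L)$ for every set. By (10), a set with $|C|>n^{0.9}$ contributes at most $(0.1+o(1))|C|L$ to either objective.

By the Erdős–Szekeres bound [8], any $\binom{i+j}{i}$ nodes contain a clique of size $i+1$ or an independent set of size $j+1$. Take $i=\lfloor0.4L/\ell\rfloor$ and $j=\lfloor0.4L/\ell'\rfloor$. Then

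$$\binom{i+j}i\le p^{-i}(1-p)^{-j}\le n^{0.8},$$

and either kind of set has value $(0.2-o(1))L$ per node. Remove such sets from $C$ until fewer than $n^{0.8}$ nodes remain, and make the remaining nodes singletons. The parts contribute at least $(0.2-o(1))|C|L$, which is a strict improvement.

Both maximizers thus have $M_\sigma\le n^{1.9}$. For such partitions, (11) and (12) bound the difference between the objectives by $O(n^{0.45}L)$. ∎

### C. Variance

*Proof of (3) and Theorem 1.* Let $Y_n^f$ be the optimum after the pair $f$ is resampled independently. The Efron–Stein inequality [9, Theorem 3.1] states that

$$\operatorname{Var}Y_n\le\mathbb E\sum_f(Y_n-Y_n^f)_+^2 .$$

By (9), changing one pair changes $Y_n$ by at most $\Lambda$. Hence $\operatorname{Var}Y_n\le pM\Lambda^2$.

For the second bound, condition on the graph and fix an optimal partition. The loss $Y_n-Y_n^f$ is at most the loss of this partition, so only pairs inside its communities contribute.

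Consider a community $C$ of density $q$, and put

$$a=q(1-p),\qquad a'=p(1-q),\qquad \theta=\log(a/a').$$

Here $\theta$, which may be infinite, is the derivative of $s_{|C|}$ at $m_C$. If $q\ge p$, only deleting an edge can lower the value. If $q\le p$, only adding an edge can lower it. By convexity and (9), the loss is at most $\min\{|\theta|,\Lambda\}$. The pairs in $C$ therefore contribute, in conditional expectation, at most

$$M_C\max\{a,a'\}\min\{|\theta|,\Lambda\}^2.\tag{13}$$

Let $\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. Jensen's inequality gives $D(q\|p)\ge-\log\rho^2\ge1-\rho^2$, and

$$1-\rho^2=(\sqrt a-\sqrt{a'})^2=\max\{a,a'\}(1-e^{-|\theta|/2})^2\ge\tfrac19\max\{a,a'\}\min\{|\theta|,1\}^2 .$$

So (13) is at most $9\Lambda^2s(C)$. Summing over communities gives $\operatorname{Var}Y_n\le9\Lambda^2\,\mathbb E\,Y_n=O(nL^3)$, which is (3). The two variance bounds and Lemma 6 prove Theorem 1. ∎

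### D. Counting partitions

*Proof of (4).* Fix $p$, and let $\beta=1+\kappa/L$. Give a set $C$ the weight $\exp(\beta(s(C)-y|C|))$ if it satisfies (10), and weight zero otherwise. Let $w_k$ be the expected weight of a set of size $k$.

Let $Z$ be the sum, over all partitions, of the product of the weights of their communities. When (10) holds for all sets, $Z\ge e^{\beta(Y_n-yn)}$. Disjoint sets have independent weights. The exponential formula for set partitions therefore shows that $\mathbb EZ/n!$ is the coefficient of $z^n$ in $\exp(\sum_{k=1}^nw_kz^k/k!)$. For every $z>0$,

$$\mathbb EZ\le\frac{n!}{z^n}\exp\left(\sum_{k=1}^n\frac{w_kz^k}{k!}\right).\tag{14}$$

Put $f_k=\log(r^k/k!)-L$. Using $ne^{-y}=r$ and $\Pr(m_C=j)\le e^{-s_k(j)}$, we find

$$\frac{w_kn^k}{k!}\le n\sum_j\exp\Big(f_k+\frac\kappa L\big(s_k(j)-yk\big)\Big).\tag{15}$$

The sum is over the at most $k^2$ edge counts allowed by (10). Each of them satisfies $s_k(j)-yk\le f_k+11L$.

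Write $k=v\kappa L$. Since $k!\ge(k/e)^k$,

$$f_k\le L\,(v-1-\kappa v\log v).\tag{16}$$

We bound the exponent in (15) in two cases.

*Case $f_k\le0$.* The exponent is at most $f_k+11\kappa$.

*Case $f_k>0$.* Since $v\log v\ge v-1$, (16) forces $v<1$ and $\kappa>1$. Thus $\kappa=2/\ell$, and $s_k(j)\le\ell k^2/2=kvL$. As $y=L-\log r$, it follows that

$$\frac\kappa L\big(s_k(j)-yk\big)\le-\kappa^2v(1-v)L+\kappa^2\log r .$$

On the other hand, $-v\log v\le\sqrt v(1-v)$ for $v<1$, so

$$f_k\le L(1-v)(\kappa\sqrt v-1)\le\kappa^2v(1-v)L .$$

The exponent is therefore at most $\kappa^2\log r=O(\lambda)$.

In both cases $w_kn^k/k!\le k^2nL^{O(1)}$, uniformly in $k$. Moreover, by (16) there is a constant $v_0>0$ such that $f_k\le-L/2$ whenever $k\le v_0L$. For those $k$ the bound improves to $O(k^2\sqrt n)$.

Take $z=nL^{-B_1/L}$, with $B_1$ a sufficiently large constant. Then

$$\sum_{k=1}^n\frac{w_kz^k}{k!}\le O(L^3\sqrt n)+nL^{O(1)}\sum_{k>v_0L}k^2L^{-B_1k/L}=O(n/L).$$

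By (14) and Stirling's formula, $\log\mathbb EZ\le-n+O(n\lambda/L)$. Markov's inequality now shows that, with probability $1-O(n^{-9})$,

$$\beta(Y_n-yn)\le-n+O(n\lambda/L).$$

Since $1/\beta=1-O(1/L)$, this gives (4). ∎

### E. Hiding a planted community

*Proof of Theorem 5.* We construct a distribution $\nu$ on graphs with $k$ nodes, each of value at least $ky+x$. We then show that planting $\nu$ on a random set changes $\mathcal G(n,p)$ by at most $\tau(x)$ in total variation. All estimates are uniform in $k$ and $x$.

*The number of edges.* Let $K=\binom k2$. Since $k-1\ge\kappa L\ge2L/\ell$, a clique has value

$$K\ell\ge kL=ky+k\log r.$$

Let $m_0$ be the least integer with $m_0\ge pK$ and $t:=s_k(m_0)\ge ky+x$. Since $s_k(\lceil pK\rceil)=o(1)$, the first inequality in (9) gives

$$t=ky+x+O(\lambda).$$

In particular $t/k=(1-o(1))L$ and $m_0<K$. With $q=m_0/K$, we have $p<q\le1-1/K$, and so

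$$0<\theta:=\log\frac{q(1-p)}{p(1-q)}=O(\lambda).$$

Let $g_j=\log\binom nj$. Because $k=\kappa L+O(1)$, Stirling's formula gives $g_k=ky+L+O(\lambda)$. Thus

$$t=g_k-L+x+O(\lambda).\tag{17}$$

*The planted graph.* Following the treatment of quasi-cliques by Balister, Bollobás, Sahasrabudhe and Veremyev [10], we exclude graphs with unusually dense parts. For $1\le j\le k$, write $i=\min\{j,k-j\}$. Call a graph on $k$ nodes *flat* if it has exactly $m_0$ edges and every set of $j$ nodes spans at most $q\binom j2+ik^{2/3}$ edges.

Consider a uniformly random graph with $m_0$ edges and a fixed set of $j<k$ nodes. Either the pairs inside the set or the remaining pairs number at most $ik$. Hoeffding's inequality for sampling without replacement [11] therefore bounds the probability of a violation by $\exp(-2ik^{1/3})$. There are at most $2k^i$ sets for each $i\ge1$, so the graph is flat with probability $1-o(1)$.

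Let $\nu$ be $\mathcal G(k,q)$ conditioned on being flat. Since $m_0$ is a mode of the number of edges, the conditioning event has probability at least $1/(2K+2)\ge k^{-2}$.

For a set $J$ of $j$ nodes, let $\mathcal L_J$ be the likelihood ratio of the marginal of $\nu$ on $J$ with respect to $\mathcal G(j,p)$. At a graph with $m_J$ edges, the likelihood ratio of $\mathcal G(j,q)$ to $\mathcal G(j,p)$ equals

$$\exp\Big(\tbinom j2D(q\|p)+\theta\big(m_J-q\tbinom j2\big)\Big).$$

Flatness and $KD(q\|p)=t$ then give

$$\max\mathcal L_J\le k^2\exp\Big(t\,\frac{j(j-1)}{k(k-1)}+\theta ik^{2/3}\Big).\tag{18}$$

*The second moment.* Define a distribution $P$ on graphs with $n$ nodes as follows. Choose a uniformly random set $U$ of size $k$, draw the graph on $U$ from $\nu$, and include all other pairs independently with probability $p$. The likelihood ratio of $P$ to $\mathcal G(n,p)$ is the average of $\mathcal L_U$ over $U$.

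Let $U,U'$ be independent choices, and let $J=U\cap U'$. Under $\mathcal G(n,p)$, the variables $\mathcal L_U$ and $\mathcal L_{U'}$ are conditionally independent given the graph on $J$. Each has conditional mean $\mathcal L_J$. Hence

$$\mathbb E[\mathcal L_U\mathcal L_{U'}]=\mathbb E[\mathcal L_J^2]\le\max\mathcal L_J,$$

and this expectation equals one when $|J|\le1$. A union bound gives

$$\Pr(|J|=j)\le\binom kj^2\Big/\binom nj\le k^{2i}e^{-g_j}.$$

By (18), the chi-squared divergence of $P$ from $\mathcal G(n,p)$ satisfies

$$\chi^2\le k^2\sum_{j=2}^k\exp\Big(t\,\frac{j(j-1)}{k(k-1)}-g_j+i\big(\theta k^{2/3}+2\log k\big)\Big).\tag{19}$$

For $j=k$ we have $i=0$. By (17), the summand is $e^{t-g_k}\le e^xL^{O(1)}/n$.

For $2\le j<k$, concavity of $j\mapsto g_j$ and $g_1=L$ give

$$g_j\ge L+\frac{j-1}{k-1}(g_k-L).$$

Using (17) and $(j-1)(k-j)/(k-1)\ge i/4$, we obtain

$$t\,\frac{j(j-1)}{k(k-1)}-g_j\le-L-\frac tk\cdot\frac{(j-1)(k-j)}{k-1}+O(\sqrt L)\le-L-\big(\tfrac14-o(1)\big)iL .$$

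Since $\theta k^{2/3}+2\log k=o(L)$ and $i\ge1$, each of these summands is at most $n^{-6/5}$.

As $x\ge-\sqrt L$, it follows from (19) that $\chi^2\le e^xL^{2b}/n$ for a suitable constant $b>0$. The total variation distance is at most $\sqrt{\chi^2}\le\tau(x)$.

*Conclusion.* Under $P$, the graph outside $U$ has distribution $\mathcal G(n-k,p)$. Partition it optimally and add $U$ as one community. This shows that under $P$ the optimum stochastically dominates $Y_{n-k}+ky+x$. The bound on total variation gives the theorem. ∎

### F. Sparse graphs

*Proof of Theorem 4.* The upper bound is contained in Theorem 1. For the lower bound we use isolated edges.

We first show that joining two isolated nodes increases $Y_n$ by at least $L-O(1)$. The value of a set can be written as

$$s(C)=\max_{0\le q\le1}\left[m_C\log\frac qp+(M_C-m_C)\log\frac{1-q}{1-p}\right].$$

Removing an isolated node from $C$ deletes fewer than $n$ non-edges. Keeping the same $q$ shows that the value drops by at most $n\ell'=O(1)$. We can thus remove both nodes from their communities in an optimal partition, at a total cost of $O(1)$. Once joined, they form a new community of value $\ell=L-O(1)$.

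Let $U$ be the set of nodes in components of size at most two, and put $u=|U|$. With probability $1-o(1)$ there are at least $e^{-d}n/2$ isolated nodes, so $u\ge e^{-d}n/2$. Condition on such a set $U$ and on the graph outside it. The graph on $U$ is then a random matching, and the distribution $\pi$ of its number of edges $X$ satisfies

$$\frac{\pi(j+1)}{\pi(j)}=\frac p{1-p}\cdot\frac{(u-2j)(u-2j-1)}{2(j+1)} .$$

This ratio decreases in $j$. It crosses one at a mode $j^*$, with both $j^*$ and $u-2j^*$ of order $n$. For $|j-j^*|\le\sqrt n$ the ratio is $1+O(n^{-1/2})$, so all these values of $\pi(j)$ are comparable to $\pi(j^*)$. Hence $\max_j\pi(j)=O(n^{-1/2})$.

Under the conditioning, $Y_n$ is a function of $X$ alone, and its increments are at least $L/2$ for large $n$. An interval of length $\eta\sqrt nL$ therefore has probability $O(\eta)+o(1)$, uniformly in its position. Taking $\eta$ to be a small constant gives $\operatorname{sd}(Y_n)=\Omega(\sqrt nL)$.

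By Lemma 6, $\mathcal S_n-Y_n$ has root mean square $O(\sqrt{nL})$. The same lower bound therefore holds for $\mathcal S_n$. ∎
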